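# A short proof of the optimal cooperation incentive in population games under payoff-observation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Yin, Chen, and Cao recently found the cheapest incentive protocol that raises cooperation in the Prisoner's Dilemma game from one interior level to another when agents misread each other's payoffs. Their theorem concerns weak-selection mean-field dynamics with a quadratic cost and a free terminal time, and it assumes that selection favors defection at every state in the absence of incentives. It was derived from the Hamilton-Jacobi-Bellman equation. In this paper, we prove it by completing a square. The cost of every admissible protocol equals a constant plus a weighted integral of its squared deviation from twice the break-even incentive. This identity gives the optimal protocol, its global optimality and uniqueness, and the minimal cost, without any result from optimal control theory. It also settles the error parameters that the original theorem excludes. In particular, no optimal protocol exists if the break-even incentive vanishes between the initial and target states.

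**Index Terms**—Evolutionary game theory, optimal control, cooperative behavior, completion of squares, payoff-observation errors.

## I. Introduction

Institutions can sustain cooperation among self-interested agents by rewarding cooperators and punishing defectors [1], [2]. Both measures consume resources, so it is natural to ask how cheaply a prescribed level of cooperation can be reached [3].

When the incentive may depend on the population state, this is an optimal control problem. Wang *et al.* treated it for public goods games [4], structured populations [5], and combined reward and punishment [6]. Aurachman and Punzo studied a related problem in well-mixed populations and on multilayer networks [7]. Most recently, Wang, Yin, Chen, and Cao added *payoff-observation errors* to the model [8]. Their main result [8, Theorem 1] gives the optimal protocol, the resulting dynamics, and the minimal cost in closed form.

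The works [4]–[8] all rely on the Hamilton-Jacobi-Bellman (HJB) equation. The proof in [8], which is the only proof of that theorem known to us, forms a Hamiltonian from the derivative of an unknown value function and imposes stationarity in the control. It then drops the time derivative from the HJB equation, solves a quadratic equation, discards one root, and computes the cost along the resulting trajectory. Differentiability of the value function is presupposed, and the comparison with competing protocols is left to the general theory.

In this paper, we replace this derivation by the identity

$$u^2=4\theta(u-\theta)+(u-2\theta)^2, \tag{1}$$

where $u$ is the incentive and $\theta$ is the incentive that holds the population still. The velocity of the state is proportional to $u-\theta$, so the first term contributes the same cost to every protocol. The second term is smallest when $u=2\theta$.

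The device itself is classical. Completing a square up to a total derivative is standard in linear-quadratic control [9]. The closest precedent is Freidlin and Wentzell's computation of the quasipotential [10, Ch. 4, §3], in which the cheapest path against a gradient flow is the reversed flow. Our argument is a weighted one-dimensional form of that computation, and the model and the formulas in Theorem 1 are due to [8]. We contribute the following:

- We give an elementary, self-contained proof of [8, Theorem 1]. It compares the optimal protocol with all integrable protocols that reach the target, and it also shows uniqueness.
- We determine the infimum of the cost, and whether it is attained, for the parameters of the same model that [8, Remark 4] sets aside.

Section II recalls the model, and Section III contains the proofs. Section IV evaluates two examples, and Section V discusses the scope of the argument.

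**Notation:** A dot denotes the time derivative, "a.e." means for almost every time, and $z_+=\max\{z,0\}$.

## II. Problem Formulation

### A. The game and the combined incentive

Following [8], we consider $n$ agents in a well-mixed population. A cooperator pays $c$ to give its opponent a benefit $b$, and a defector does nothing. In each interaction, an institution rewards a cooperator by $pu$ and fines a defector by $(1-p)u$. Here $u$ is the per capita incentive and $p$ is the rewarding preference. If the proportion of cooperators is $x$, the mean-field payoffs are

$$\Pi_C=bx-c+pu,\qquad \Pi_D=bx-(1-p)u .$$

### B. Evolutionary dynamics under payoff-observation errors

Cooperators perceive the payoff of defectors as $(1-\alpha)\Pi_D$, and defectors perceive that of cooperators as $(1-\beta)\Pi_C$. For pairwise imitation with selection strength $\omega$, the weak-selection model [8, Eq. (7)] is

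$$\dot x=\frac{\omega}{4}\,x(1-x)\big[(2-\beta)\Pi_C-(2-\alpha)\Pi_D\big].$$

**Assumption 1:** The parameters are constants with $n\ge2$, $b>c>0$, $\omega>0$, $p\in[0,1]$, and $\alpha,\beta\in[-1,1]$.

We define

$$\kappa=2-\alpha+(\alpha-\beta)p,\qquad \theta(x)=\frac{(2-\beta)c-(\alpha-\beta)bx}{\kappa}. \tag{2}$$

Note that $\kappa=p(2-\beta)+(1-p)(2-\alpha)\ge1$ and $\theta(0)>0$. The system equation becomes

$$\dot x=\frac{\omega\kappa}{4}\,x(1-x)\,[u-\theta(x)], \tag{3}$$

and we call $\theta(x)$ the *break-even incentive*.

### C. Optimal control problem

Let $N=n(n-1)$ and $h(x)=px+(1-p)(1-x)$, so that $0<h\le1$ on $(0,1)$. The problem posed in [8, Eqs. (8)–(9)] is

$$\min\ J=\frac{N^2}{2}\int_0^{t_f}h(x)^2u^2\,\mathrm dt\quad\text{s.t. (3)},\quad x(0)=x_0,\quad x(t_f)=1-\delta. \tag{4}$$

**Assumption 2:** The endpoints satisfy $0<x_0<1-\delta<1$, and the terminal time $t_f\in(0,\infty)$ may be chosen freely.

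A protocol is *admissible* if it is an integrable function $u:[0,t_f]\to\mathbb R$ whose absolutely continuous trajectory satisfies the constraints in (4). We allow $J=+\infty$. The constants $0$ and $1$ solve (3) for every $u$, so admissible trajectories stay in $(0,1)$ by uniqueness of solutions.

**Remark 1:** Every protocol constructed below is nonnegative. The results are therefore unchanged if $u\ge0$ is required.

## III. Theoretical Analysis

### A. The optimal incentive protocol

The standing hypothesis of [8], stated in its Remark 4, is $(2-\beta)c>(\alpha-\beta)b$, that is, $\theta(1)>0$. We need only $\theta(1-\delta)>0$, that is,

$$(2-\beta)c>(\alpha-\beta)b(1-\delta). \tag{5}$$

Since $\theta$ is affine and $\theta(0)>0$, the hypothesis of [8] implies (5), and (5) implies $\theta>0$ on $[0,1-\delta]$. Hence the next theorem contains [8, Theorem 1].

**Theorem 1:** Let Assumptions 1–2 and condition (5) hold. Then problem (4) has an optimal protocol, unique up to a null set of times, namely

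$$u^*=2\theta(x)=\frac{2[(2-\beta)c-(\alpha-\beta)bx]}{2-\alpha+(\alpha-\beta)p}. \tag{6}$$

Its trajectory obeys

$$\dot x=\frac{\omega}{4}\big[(2-\beta)c-(\alpha-\beta)bx\big]x(1-x), \tag{7}$$

and the minimal cost is

$$J^*=\phi\,\big[(2-\beta)c\,\mathcal A-(\alpha-\beta)b\,\mathcal B\big], \tag{8}$$

where $\phi=8N^2/(\omega\kappa^2)>0$ and

$$
\begin{aligned}
\mathcal A&=p^2\ln\frac{1-x_0}{\delta}+(1-p)^2\ln\frac{1-\delta}{x_0}-(2p-1)^2(1-\delta-x_0)>0,\\
\mathcal B&=p^2\ln\frac{1-x_0}{\delta}+(1-2p)(1-\delta-x_0)-\frac{(2p-1)^2}{2}\big[(1-\delta)^2-x_0^2\big].
\end{aligned}
$$

**Proof:** For any admissible protocol, (1) and (3) give

$$u^2=\frac{16\,\theta(x)}{\omega\kappa\,x(1-x)}\,\dot x+[u-2\theta(x)]^2\quad\text{a.e.}$$

Multiply by $N^2h(x)^2/2$ and integrate over $[0,t_f]$. The first term has the form $f(x)\dot x$ with $f$ continuous on $(0,1)$. By the chain rule it integrates to $\int_{x_0}^{1-\delta}f(x)\,\mathrm dx$, whether or not the trajectory is monotone. Thus

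$$J=\phi\int_{x_0}^{1-\delta}\frac{\kappa\theta(x)\,h(x)^2}{x(1-x)}\,\mathrm dx+\frac{N^2}{2}\int_0^{t_f}h(x)^2\,[u-2\theta(x)]^2\,\mathrm dt. \tag{9}$$

The first term depends on neither $u$ nor $t_f$. The second is nonnegative, and it vanishes exactly when $u=2\theta(x)$ a.e.

This feedback turns (3) into (7), whose right-hand side is a polynomial with a positive minimum on $[x_0,1-\delta]$ by (5). The solution from $x_0$ is therefore strictly increasing and reaches $1-\delta$ in finite time. So (6) is admissible, it is the unique optimal protocol, and $J^*$ is the first term of (9).

Finally, inserting (2) into that term gives (8) with

$$
\begin{aligned}
\mathcal A&=\int_{x_0}^{1-\delta}\frac{h(x)^2}{x(1-x)}\,\mathrm dx=\int_{x_0}^{1-\delta}\Big[\frac{p^2}{1-x}+\frac{(1-p)^2}{x}-(2p-1)^2\Big]\mathrm dx,\\
\mathcal B&=\int_{x_0}^{1-\delta}\frac{h(x)^2}{1-x}\,\mathrm dx=\int_{x_0}^{1-\delta}\Big[\frac{p^2}{1-x}+(1-2p)-(2p-1)^2x\Big]\mathrm dx .
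\end{aligned}
$$

Termwise integration yields the stated values, and $\mathcal A>0$ because its integrand is positive. ∎

**Remark 2:** The optimality argument applies to any system $\dot x=g(x)[u-\theta(x)]$ on $(0,1)$ with running cost $w(x)u^2$, where $g$, $\theta$, and $w$ are smooth and positive and Assumption 2 holds. The optimum is $u=2\theta(x)$, regardless of $g$ and $w$. For interior endpoints, this also proves the optimality of the two protocols in [4] and of those in [6, Theorems 1 and 2] and [7, Theorem 1].

### B. The effect of errors on the minimal cost

Theorem 1 does not depend on this subsection, in which we draw two further consequences.

*1) Comparison with the error-free case:* The criterion of [8, Theorem 2] follows by subtraction, as it does there.

**Corollary 1:** Under the hypotheses of Theorem 1, the difference $J^*-J^*|_{\alpha=\beta=0}$ has the same sign as

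$$\mathcal D=2(2-\beta)-\kappa^2-2(\alpha-\beta)\frac{b\mathcal B}{c\mathcal A}.$$

**Proof:** Condition (5) holds for $\alpha=\beta=0$, and $\mathcal A$ does not depend on the errors. By (8), the error-free cost is $4N^2c\mathcal A/\omega=\phi\kappa^2c\mathcal A/2$. Hence the difference equals $\phi c\mathcal A\mathcal D/2$. ∎

*2) Errors that reverse the direction of selection:* If (5) fails, then $\alpha>\beta$, and $\theta$ decreases through zero at

$$\bar x=\frac{(2-\beta)c}{(\alpha-\beta)b}\in(0,1-\delta].$$

Above $\bar x$, cooperation spreads without any incentive.

**Theorem 2:** Let Assumptions 1–2 hold, and suppose that (5) fails.

1. If $x_0>\bar x$, then $u=0$ is the unique optimal protocol up to a null set of times, and its cost is zero.
2. If $x_0\le\bar x$, then the infimum of $J$ is the number $\bar J$ obtained from (8) by replacing $\delta$ with $1-\bar x$. No admissible protocol attains it.

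**Proof:** In case 1, $\theta<0$ on $[x_0,1-\delta]$, so $u=0$ reaches the target in finite time at zero cost. Since $h>0$, zero cost forces $u=0$ a.e.

In case 2, the relation $\theta_+\theta=\theta_+^2$ gives

$$u^2=4\theta_+(u-\theta)+(u-2\theta_+)^2.$$

Therefore (9) holds with $\theta_+$ in place of $\theta$. Its first integral then runs only up to $\bar x$, and

$$J=\bar J+\frac{N^2}{2}\int_0^{t_f}h(x)^2\,[u-2\theta_+(x)]^2\,\mathrm dt\ \ge\ \bar J. \tag{10}$$

Equality would force $u=2\theta_+(x)$ a.e., and hence $\dot x=\frac{\omega\kappa}{4}x(1-x)|\theta(x)|$. This equation is locally Lipschitz and has the equilibrium $\bar x$. An admissible trajectory must meet $\bar x$, so it would be constant, contradicting $x_0<1-\delta$. Thus $J>\bar J$.

For $\varepsilon>0$, take the feedback $u=2\theta_+(x)+\varepsilon$. On $[x_0,1-\delta]$ it gives

$$\dot x=\frac{\omega\kappa}{4}x(1-x)\big(|\theta(x)|+\varepsilon\big)\ge\frac{\omega\kappa x_0\delta\varepsilon}{4},$$

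so it is admissible with $t_f\le4/(\omega\kappa x_0\delta\varepsilon)$. By (10) and $h\le1$,

$$J-\bar J\le\frac{N^2\varepsilon^2t_f}{2}\le\frac{2N^2\varepsilon}{\omega\kappa x_0\delta}.$$

Letting $\varepsilon\to0$ shows that $\inf J=\bar J$. ∎

## IV. Numerical Results

We illustrate the results in two settings used in [8]. All values are computed from the formulas above.

### A. The excess cost of constant protocols

If $\alpha=\beta$, then $\theta=c$ and $u^*=2c$. For a constant protocol $u>c$, the two terms of (1) have a constant ratio, so

$$\frac{J}{J^*}=1+\frac{(u-2c)^2}{4c(u-c)}.$$

The protocols $u=3c/2$ and $u=5c/2$, compared numerically in [8, Fig. 5], therefore cost exactly $9/8$ and $25/24$ times the minimum, for every rewarding preference $p$.

### B. The cost under large errors

Take $b=2$, $c=1$, $p=0.5$, and $x_0=\delta=0.1$, as in [8, Fig. 7], and consider the corner $(\alpha,\beta)=(1,-1)$ of the parameter square. Here $\kappa=2$ and $\bar x=3/4$, so both (5) and the standing hypothesis of [8] fail. Formula (8) would give $\phi\ln3\approx1.099\,\phi$, whereas Theorem 2 gives the unattained infimum

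$$\bar J=\phi\Big(\frac94\ln3-\ln\frac{18}{5}\Big)\approx1.191\,\phi .$$

The error-free cost is $2\phi\ln3\approx2.197\,\phi$. The errors still lower the cost at this point, but by less than (8) would suggest.

## V. Conclusion and Discussion

We have proved the optimal-incentive theorem of [8] from the decomposition (9). One part of the cost is fixed by the endpoints, and the other measures the deviation from twice the break-even incentive. Together, Theorems 1 and 2 solve problem (4) for all parameters allowed by Assumptions 1–2.

The argument uses a scalar state, dynamics that are affine in the incentive, a quadratic cost, and a free terminal time. It does not cover non-weak selection, which is studied numerically in [8], because the dynamics are then no longer affine in $u$. With several state variables, as in the network models of [7], the analogue of the first term of (9) is a line integral that may depend on the path. It would be useful to identify the networks for which it does not.

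## References

[1] T. Sasaki, Å. Brännström, U. Dieckmann, and K. Sigmund, "The take-it-or-leave-it option allows small penalties to overcome social dilemmas," *Proc. Natl. Acad. Sci. USA*, vol. 109, no. 4, pp. 1165–1169, 2012.

[2] X. Chen, T. Sasaki, Å. Brännström, and U. Dieckmann, "First carrot, then stick: how the adaptive hybridization of incentives promotes cooperation," *J. R. Soc. Interface*, vol. 12, no. 102, Art. no. 20140935, 2015.

[3] M. H. Duong and T. A. Han, "Cost efficiency of institutional incentives for promoting cooperation in finite populations," *Proc. R. Soc. A*, vol. 477, no. 2254, Art. no. 20210568, 2021.

[4] S. Wang, X. Chen, and A. Szolnoki, "Exploring optimal institutional incentives for public cooperation," *Commun. Nonlinear Sci. Numer. Simul.*, vol. 79, Art. no. 104914, 2019.

[5] S. Wang, X. Chen, Z. Xiao, A. Szolnoki, and V. V. Vasconcelos, "Optimization of institutional incentives for cooperation in structured populations," *J. R. Soc. Interface*, vol. 20, no. 199, Art. no. 20220653, 2023.

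[6] S. Wang, M. Cao, and X. Chen, "Optimally combined incentive for cooperation among interacting agents in population games," *IEEE Trans. Autom. Control*, vol. 70, no. 7, pp. 4562–4577, 2025. Theorem numbers refer to arXiv:2312.02818.

[7] R. Aurachman and G. Punzo, "Node-wise dynamic optimal control for evolutionary games on general multilayer networks," arXiv:2607.29563, 2026.

[8] S. Wang, C. Yin, X. Chen, and M. Cao, "Efficiency of cooperation incentives in evolutionary population games under payoff-observation errors," arXiv:2608.30982, 2026.

[9] R. W. Brockett, *Finite Dimensional Linear Systems*. Wiley, 1970.

[10] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
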